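# Guaranteeing Full Cooperation with Social Norms When Observations Are Limited and Obedience Is Merely Possible

Claude

*Autonomous unpublished manuscript*

***Abstract*— A social norm can make cooperation an equilibrium of an exchange system, but universal free-riding normally remains an equilibrium too. We determine when a norm can make full cooperation the only equilibrium outcome. A continuum of users play a gift-giving game with benefit $b$, cost $c$ and discount factor $\beta$, where $\beta b>c$. An unknown fraction of them obey the norm. The rest are Bayesian, have perfect recall, and observe their own matches and $M$ other matches per period. Suppose that their prior allows obedient fractions arbitrarily close to one, with however small a probability. We prove that a single binary norm then has every request served, forever, in every Nash equilibrium and for every finite $M$, even if nobody is in fact obedient. The limit on observations is essential: if users see the entire distribution of reputations and actions, and the prior is sufficiently pessimistic, every finite-label norm has a free-riding equilibrium. For finite $M$, some finite-label norm guarantees full cooperation if and only if the prior gives positive probability to obedient fractions above $(1-\beta)c/(\beta b)$, and three labels suffice. We also prove approximate guarantees for large finite populations and, with a binary norm and random amnesties, for noisy monitoring.**

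## I. Introduction

File-sharing networks, question-and-answer sites and review platforms depend on favors between strangers. Their operators encourage these favors by attaching a reputation to each user and recommending that only users in good standing be served. Such a scheme works if users trust it. A good reputation is worthless to someone who expects nobody to honor it, so the same scheme also supports an outcome in which nobody contributes. The operator chooses the rules but does not choose the equilibrium.

The theory of community enforcement mostly concerns the existence of a good equilibrium. Social norms with labels were developed in [2][3]. Later work sustains cooperation with less information or with simple records [4][5][6][7]. In these models, repeating the one-shot equilibrium is also an equilibrium. Users who are committed to a fixed behavior can destabilize cooperation or rule it out [8][9].

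Bad equilibria have been removed in other settings. A small probability of commitment restricts play when a long-lived player builds a personal reputation [10][11]. In monetary search models, a sufficiently large group of government agents can force the acceptance of money [12][13], and remote payoff states can select an equilibrium [14]. Uniqueness can also be obtained by perturbing belief hierarchies [15], or by designing the players' information in supermodular games [16]. The closest idea to ours is the "informational put" of Koh, Sanguanmoo and Uzui [17], in which information released only after a loss of confidence prevents that loss. They assume a supermodular game, a state in which the desired action is dominant, and a designer who controls information about the state. In an exchange system, refusing is dominant in every one-shot encounter, the designer does not know the users' types, and users learn from their own experience.

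Our starting point is the work of Xu and van der Schaar [1], in which users estimate the reputation distribution from $M$ observations. They find that limited observations can destabilize the zero-cooperation state, whereas with unlimited observations the system can be trapped there. Their users draw a new belief in every period and assume that users with bad reputations always defect. Full efficiency is then unattainable, and several stable states may coexist.

We ask whether limited observations can remove the trap when users are fully rational, and at what cost in efficiency. We show that they can, at no cost. Obedient users need not be present: it is enough that the other users cannot rule them out. Our results assume $\beta b>c$, which apart from the case of equality is necessary for full cooperation to be an equilibrium at all. They are as follows.

- We change one transition of the binary norm of [1]. If the prior on the obedient fraction has $1$ in its support, full cooperation is then the only Nash equilibrium outcome, for every finite $M$ and every true obedient fraction, including zero. The norm depends on neither $M$ nor the prior (Theorem 1).
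- With unlimited observations and a sufficiently pessimistic prior, no norm has this property (Theorem 2). Some priors satisfy the hypotheses of both theorems.
- For finite $M$, we characterize the priors under which some norm guarantees full cooperation. Only the top of the support matters, and three labels suffice (Theorem 3).
- Approximate guarantees hold with small monitoring errors if random amnesties are added to a binary norm, and over any fixed horizon in large finite populations (Propositions 6 and 7).

To our knowledge, no earlier work on community enforcement obtains the efficient outcome in every equilibrium, at a fixed discount factor, from an arbitrarily small probability that committed users exist.

The idea is as follows. If some users refuse service, our norm makes good reputations die out geometrically. A user with finitely many observations per period then sees only finitely many informative events, so her learning stops. Good reputations die out more slowly where they are honored more often. Hence a user who meets a good requester long afterwards infers that good reputations are honored, and she serves in order to earn one. She does so even when her inference is wrong. A good reputation is therefore valuable in every state of the world, and backward induction rules out the first refusal.

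Section II gives the model. Section III analyzes decisions and dynamics under limited and unlimited observations. Section IV solves the design problem for arbitrary priors. Section V treats errors and finite populations, and Section VI concludes.

## II. System Model

### A. Setup

There is a continuum of users of mass one. In each period $t=0,1,\dots$, every user posts one request and is the provider for the request of a randomly drawn user. A provider who serves ($a=1$) pays $c>0$, and her requester gains $b$. A refusal ($a=0$) gives both zero. Users discount by $\beta\in(0,1)$. We write

$$\gamma=\frac bc,\qquad \rho_c=\frac{1-\beta}{\beta\gamma},$$

and assume throughout that $\beta\gamma>1$. If $\beta\gamma<1$, full cooperation is not an equilibrium, because a user who never serves collects at least $b>(b-c)/(1-\beta)$.

A fraction $\rho\in[0,1)$ of the users are *obedient* and always take the action that the norm prescribes. The rest are *strategic*. Types are permanent and private. We call $\rho$ the *state*. Neither the users nor the designer observe it.

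### B. Social norms

A *social norm* consists of:

- a finite set $\Theta$ of reputation labels, initially assigned independently of type;
- a social strategy $\sigma(\theta,\theta')\in\{0,1\}$, where $\theta$ is the provider's label and $\theta'$ the requester's;
- an update rule $\tau(\cdot\mid\theta,\theta',a)$, which is the distribution of the provider's next label.

Our main norm is the *binary expiring norm*. Its labels are $G$ (good) and $B$ (bad). Everyone starts at $G$, and the social strategy is to serve exactly the good requesters. The update rule is

$$\tau(G\mid G,G,1)=1,\quad \tau(G\mid B,G,1)=\alpha,\quad \tau(G\mid\theta,G,0)=0,\quad \tau(G\mid\theta,B,a)=0,\tag{1}$$

where

$$\tfrac12\le\alpha<1,\qquad \alpha\beta\gamma>1.\tag{2}$$

In [1], a good provider who meets a bad requester stays good. Here her reputation expires, and this is the only change to the rule. For $\alpha=1$, rule (1) is known as "shunning" [18]. The spread of bad labels also resembles Kandori's contagion [2].

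Section IV uses a third label $V$, a grace status. To analyze both norms together, we define the general *expiring norm* now. Everyone starts at $G$, and the social strategy is to serve $G$ and $V$ but not $B$. Labels are updated as follows.

- **(R1)** Suppose the requester is $G$. A provider who refuses becomes $B$. A $G$ provider who serves stays $G$. Any other provider who serves becomes $G$ with probability $\alpha$, and $B$ otherwise.
- **(R2)** Suppose the requester is $V$ or $B$. A $B$ provider stays $B$. Any other provider becomes $V$ with probability $\lambda$, and $B$ otherwise.
- **(R3)** As an exception, a provider who serves a $V$ requester becomes $V$ with probability $\xi$ and $G$ with probability $\xi^2$. With the remaining probability, (R2) applies.

We always require (2). The binary norm is the case $\lambda=\xi=0$. Put $\alpha_*=(1+\alpha)/2$. In the three-label case we require $\alpha_*<\lambda<1$ and, with $A=\lambda/(\lambda-\alpha_*)$, that $\xi>0$ be small enough for

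$$\xi^2\le\frac{1-\alpha}{4},\qquad \frac{2\xi\beta(b+c)}{1-\beta}<c,\qquad \lambda+\xi+A\xi^2<1.\tag{3}$$

### C. Observations, beliefs and equilibrium

A provider sees her own label and her requester's label before acting. At the end of the period she sees whether her own request was served. She also sees the *records* of $M$ randomly sampled matches of that period. A record lists the two labels, the action and the provider's new label. Users receive no other information, and they remember everything. *Limited observations* means $0\le M<\infty$. When $M=\infty$, users instead see the exact distribution of records.

A *history* lists a user's past actions and observations, together with her current label. An *information set* is a history together with the current requester's label. A strategy $s$ assigns a probability of serving to each information set.

Given $\rho$ and the strategic users' strategy $s$, the distribution of histories is defined recursively. A user's requester, her provider, and the two parties to each sampled match are independent draws from the population. Each is obedient with probability $\rho$ and has a history drawn from the distribution for that type. A deviation by one user does not change these distributions.

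A strategic user has a prior $\pi$ on $[0,1)$, already conditioned on her own type. We write

$$\bar\rho=\sup\{u:\pi([u,1))>0\}.$$

Thus $\bar\rho=1$ for the uniform prior that underlies the beliefs in [1], and for any prior that puts positive weight on the uniform one.

Let $U(s',s)$ be the expected discounted payoff, under $\pi$, of using $s'$ when the other strategic users use $s$. The strategy $s$ is an *equilibrium* if $U(s,s)\ge U(s',s)$ for all $s'$. This is Nash equilibrium, with no refinement and no stationarity requirement. Asymmetric profiles are included, since by Kuhn's theorem a population mixture of strategies is equivalent to a single strategy.

**Definition 1.** A norm *guarantees full cooperation* if it has an equilibrium and if, in every equilibrium, the fraction of requests served is one in every period and in every state $\rho\in[0,1)$.

We record two facts for finite $M$.

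*Reachability.* Fix $s$. For each type, the set of histories with positive probability is the same for all $\rho\in(0,1)$, and the set for $\rho=0$ is contained in it. This follows by induction on $t$: the possible observations in period $t$ are determined by which pairs of type and history have positive mass. We call a strategic user's history or information set *reachable* if it has positive probability for $\rho\in(0,1)$. If $\bar\rho>0$, every reachable information set has positive probability under $\pi$, so equilibrium play is optimal conditional on it.

*Continuity.* The pure strategies form a compact metric space $S$, a countable product of copies of $\{0,1\}$. Let $\nu\in\Delta(S)$ be the population's mixed strategy. The probability of any finite history is a polynomial in $\rho$ and finitely many cylinder probabilities of $\nu$. By discounting, a user's payoff is therefore jointly continuous in $\rho$, her own strategy and $\nu$, where $\Delta(S)$ has the weak topology.

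## III. System Dynamics and Equilibrium

In Sections III-A and III-B we fix an expiring norm, a finite $M$ and a prior with $\bar\rho>0$.

### A. User's decision problem

**Proposition 1.** Following the social strategy is an equilibrium. In every equilibrium, strategic users refuse $V$ and $B$ requesters at all reachable information sets.

**Proof:** If all other users follow the social strategy, every requester is $G$, and a user's own label is always $G$ or $B$. Her values from following satisfy

$$u_G=b-c+\beta u_G,\qquad u_B=-c+\beta\big(\alpha u_G+(1-\alpha)u_B\big).$$

Hence $u_G-u_B=b/(1-\beta(1-\alpha))\ge b$. A single refusal saves $c$ and loses at least $\alpha\beta b>c$. The one-shot deviation principle gives the first claim.

For the second claim, suppose that a user serves a $V$ or $B$ requester. She could refuse and then continue as if she had served, which saves $c$. If the requester is $B$, the distribution of her next label is unchanged. If the requester is $V$, it changes by at most $\xi+\xi^2\le2\xi$ in total variation. Discounted continuation payoffs lie in an interval of length $\beta(b+c)/(1-\beta)$, so the deviation is profitable by (3). ■

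It remains to exclude equilibria in which good requesters are refused. We call an equilibrium *defective* if it refuses a $G$ requester with positive probability at some reachable information set. In any other equilibrium, all labels stay $G$ and all requests are served, in every state.

Fix a defective equilibrium $s$, and let $t_0$ be the first period with such a refusal. In state $\rho$, let $g_t$ and $v_t$ be the fractions of users labeled $G$ and $V$, and let $x_t=g_t+v_t$. Let $q_t$ be the probability that a randomly drawn provider would serve a $G$ requester in period $t$. This is defined even if $g_t=0$, and $q_t\ge\rho$.

Up to period $t_0$, all users have the same history. So there is a $d>0$, independent of $\rho$, such that

$$1-g_{t_0+1}=1-x_{t_0+1}=(1-\rho)d.\tag{4}$$

A $B$ provider who meets a $B$ requester stays $B$. Hence $1-x_{t+1}\ge(1-x_t)^2$, and $x_t<1$ for all $t>t_0$. By Proposition 1 and reachability, *nobody serves a $B$ requester after period $t_0$, in any state.*

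The next result bounds the value of serving. It accounts for the fact that a user's label affects what she learns.

**Proposition 2.** For $t\ge t_0$, let

$$D_t(\rho)=\alpha b\Big[\beta q_{t+1}+\rho\sum_{k\ge2}\beta^k\lambda^{k-1}\prod_{j=t+1}^{t+k-1}(1-x_j)\Big].\tag{5}$$

If $s$ refuses a $G$ requester with positive probability at a reachable information set $I$ of period $t$, then $E[D_t\mid I]\le c$.

**Proof:** Refusing at $I$ and then following $s$ is optimal conditional on $I$. Consider the following deviation. The user serves at $I$, maintains a fictitious history in which she refused, and from then on plays $s$ at the fictitious history.

Her fictitious label in period $t+1$ is $B$. She updates it so that it always equals either $B$ or her true label. If the two labels agree, she copies the true update. Suppose instead that the fictitious label is $B$ and the true label is $\theta\ne B$. Rules (R1)–(R3) give

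$$\tau(\ell\mid\theta,\theta',a)\ge\tau(\ell\mid B,\theta',a)\qquad\text{for }\ell\in\{G,V\}.$$

On receiving the true label $\ell\in\{G,V\}$, she copies it with probability $\tau(\ell\mid B,\theta',a)/\tau(\ell\mid\theta,\theta',a)$. In all other cases the fictitious label stays $B$.

She copies her requesters' labels and her samples into the fictitious history. She copies the outcome of her own request when the two labels agree, and otherwise records that she was not served. Nobody serves $B$ after $t_0$. So in every state the fictitious history has the distribution of the history of a user who refused at $I$. After period $t$, the deviator pays the same costs as that user and receives every benefit that user receives.

She also receives further benefits. With probability at least $\alpha$ her true label in period $t+1$ is $G$, and she is then served with probability $q_{t+1}$. Given this label, with probability $\lambda^{k-1}\prod_{j=t+1}^{t+k-1}(1-x_j)$ she meets a $B$ requester and receives the label $V$ in each of the periods $t+1,\dots,t+k-1$. In that event her fictitious label in period $t+k$ is still $B$, and an obedient provider serves her with probability $\rho$. The deviation therefore gains at least $E[D_t\mid I]-c$, which cannot be positive. ■

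### B. Dynamics after a refusal

By Proposition 1, only obedient users serve $V$ requesters. Rules (R1)–(R3) then give, in every state,

$$\max\{\alpha\rho g_t,\ \xi^2\rho v_t\}\le g_{t+1}\le g_t\big(\alpha q_t+(1-\alpha)g_t\big)+\xi^2v_t,\tag{6}$$

$$\lambda x_t(1-x_t)+\xi\rho v_t\le v_{t+1}\le\lambda x_t+\xi\rho v_t.\tag{7}$$

For the upper bound in (6), a provider who meets a $G$ requester becomes $G$ with probability $\alpha q_t+(1-\alpha)p$, where $p\le g_t$ is the probability that she is $G$ and serves. The lower bound gives $g_t\ge(\alpha\rho)^t$. In particular, a reachable history followed by a $G$ requester is always a reachable information set.

**Proposition 3.** For every $\rho'<1$ there is a constant $C$ such that $x_t(\rho)\le C\mu^t$ for all $t$ and all $\rho\le\rho'$. Here $\mu=\alpha_*$ for the binary norm, and $\mu=\lambda+\xi\rho'+A\xi^2$ for the three-label norm. In both cases $\mu<1$.

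**Proof:** If $g_t\ge\frac12$, then (3), (6) and $v_t\le1-g_t$ give

$$1-g_{t+1}\ge(1-g_t)\big(1+(1-\alpha)g_t-\xi^2\big)\ge(1-g_t)\Big(1+\frac{1-\alpha}4\Big).$$

If $g_t\le\frac12$, they give

$$g_{t+1}\le\alpha_*g_t+\xi^2v_t\le\tfrac12.\tag{8}$$

By (4), there is therefore a period after which $g_t\le\frac12$ for all $\rho\le\rho'$. For the binary norm, (8) finishes the proof.

For the three-label norm, put $z_t=v_t+Ag_t\ge x_t$. Since $\lambda+A\alpha_*=A\lambda$, inequalities (7) and (8) give, after that period,

$$z_{t+1}\le(\lambda+\xi\rho+A\xi^2)v_t+A\lambda g_t\le\mu z_t.\qquad■$$

Thus almost all later observations are uninformative. For a strategic user labeled $B$, call a period $j>t_0$ *quiet* if her requester and both parties to all her sampled matches are labeled $B$. This has probability $(1-x_j)^{2M+1}$. A quiet period extends her history in exactly one way: she refuses, is not served, sees $M$ copies of the record $(B,B,0,B)$, and stays $B$.

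For $T>t_0$, let $H_T$ be the finite set of reachable histories at the start of period $T$ whose current label is $B$. For $h\in H_T$ and $t\ge T$, let $I_t(h)$ be the information set made of $h$, quiet periods $T,\dots,t-1$, and a $G$ requester in period $t$. Its probability in state $\rho$ is

$$w_t(\rho)=P_\rho(h)\,g_t\prod_{j=T}^{t-1}(1-x_j)^{2M+1}.\tag{9}$$

We have $x_j<1$ for $j\ge T$, and $\sum_jx_j<\infty$ by Proposition 3. Hence, for every $\rho\in(0,1)$,

$$W(\rho)g_t\le w_t(\rho)\le g_t,\qquad W(\rho):=P_\rho(h)\prod_{j\ge T}(1-x_j)^{2M+1}>0.\tag{10}$$

So with finite $M$, even an endless run of quiet periods excludes no state in $(0,1)$.

Let $R(h)$ be the set of periods $t\ge T$ in which $s$ refuses with positive probability at $I_t(h)$. We say that $R(h)$ has *density zero* if $|R(h)\cap[T,T+n)|/n\to0$.

**Proposition 4.** In a defective equilibrium, there are $T>t_0$ and $h\in H_T$ such that $R(h)$ does not have density zero.

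**Proof:** Suppose that all these sets have density zero. Choose $\eta>0$ with $\alpha\beta\gamma(1-\eta)>1$. By Proposition 3, there is a $T>t_0$ such that

$$\frac{x_T}{\eta}+(2M+1)\sum_{j\ge T}x_j\le\eta\qquad\text{for all }\rho\le1-\eta.$$

In these states, the probability that a strategic user is not labeled $B$ at time $T$ is at most $x_T/(1-\rho)\le x_T/\eta$. So with probability at least $1-\eta$, her history at $T$ lies in $H_T$ and all her later periods are quiet.

A finite union of sets of density zero has density zero. Hence some $t>T$ lies outside $\bigcup_{h\in H_T}R(h)$. For this $t$, we have $q_t\ge1-\eta$ whenever $\rho\le1-\eta$. For larger $\rho$ the same bound holds because $q_t\ge\rho$.

It follows that $D_{t-1}\ge\alpha\beta b(1-\eta)>c$ in *every* state. By Proposition 2, $G$ requesters are served at every reachable information set of period $t-1$, whatever the posterior there. Thus $q_{t-1}=1$ in every state. Repeating this step, we find that $G$ requesters are served in period $t_0$. This contradicts the definition of $t_0$. ■

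### C. Limited observations

We can now prove the main result. The counting step adapts an idea of Fudenberg and Levine [11], who bound how often a Bayesian can expect behavior to differ from that of a committed type. Here the survival of good labels takes the place of one player's observed record.

**Theorem 1.** Let $\beta\gamma>1$ and let $\alpha$ satisfy (2). The binary expiring norm guarantees full cooperation for every finite $M$ and every prior with $\bar\rho=1$.

**Proof:** An equilibrium exists by Proposition 1. Suppose that there is a defective one, and fix $T>t_0$ and $h\in H_T$. We show that $R(h)$ has density zero, which contradicts Proposition 4.

Let $y_t=\int w_t\,d\pi$ be the probability of $I_t(h)$. For the binary norm, $x_t=g_t$. Using (6), (9), $\alpha\ge\frac12$ and the inequality of arithmetic and geometric means, we get

$$w_{t+1}\le(1-g_t)\big(\alpha q_t+(1-\alpha)g_t\big)w_t\le\alpha(1-g_t)(q_t+g_t)\,w_t\le\alpha\Big(\frac{1+q_t}2\Big)^2w_t.$$

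Applying this twice gives $w_{t+2}\le\alpha^2\,\frac{1+q_{t+1}}2\,w_t$. Integrating against $\pi$,

$$y_{t+2}\le\alpha^2\,\frac{1+E[q_{t+1}\mid I_t(h)]}2\,y_t.\tag{11}$$

So $y_{t+2}\le\alpha^2y_t$ for all $t\ge T$. If $t\in R(h)$, Proposition 2 gives $E[q_{t+1}\mid I_t(h)]\le1/(\alpha\beta\gamma)$. In that case

$$y_{t+2}\le\alpha^2\zeta y_t,\qquad \zeta:=\frac12\Big(1+\frac1{\alpha\beta\gamma}\Big)<1.$$

Let $R_n=|R(h)\cap[T,T+n)|$. Multiplying these bounds for $t=T,\dots,T+n-1$ yields

$$y_{T+n}\,y_{T+n+1}\le\alpha^{2n}\zeta^{R_n}\,y_T\,y_{T+1}.\tag{12}$$

Now fix $\rho'\in(0,1)$. By (10) and $g_t\ge(\alpha\rho)^t$,

$$y_t\ge(\alpha\rho')^t\int_{(\rho',1)}W\,d\pi.\tag{13}$$

The integral is positive because $\bar\rho=1$. Combining (12) and (13), we obtain

$$\limsup_{n\to\infty}\frac{R_n}n\le\frac{2\ln(1/\rho')}{\ln(1/\zeta)}.$$

Letting $\rho'\to1$ shows that $R(h)$ has density zero. ■

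No reputation ever expires in equilibrium, so the guarantee costs nothing. Users also need not share a prior. Suppose that strategic users belong to finitely many groups, in known proportions, and that each group has its own prior with $\bar\rho=1$. We include the group in the history and integrate against that group's prior in (11) and (13). The proof is otherwise unchanged.

### D. Unlimited observations

We next show that the limit on observations cannot be dropped. We begin with the case in which users are sure that obedience is rare.

**Proposition 5.** If $\bar\rho\le\rho_c$, then never serving is an equilibrium. This holds for every norm, every $M\le\infty$ and any initial labels.

**Proof:** If no strategic user serves, a request is served with probability at most $\rho$, whatever its label. A deviation agrees with never serving until the first period in which it serves, and it does not affect the benefit received in that period. It then pays $c$, and its later benefits are worth at most $\beta\bar\rho b/(1-\beta)\le c$. The later payoffs from never serving are nonnegative. ■

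With unlimited observations, one period of refusals reveals the state, and the system can then fall into this trap.

**Theorem 2.** Let $M=\infty$ and suppose that

$$\int_{[0,\rho_c]}\rho\,d\pi+\pi\big((\rho_c,1)\big)\le\rho_c.\tag{14}$$

Then every norm has an equilibrium in which strategic users never serve in any state $\rho\le\rho_c$. In particular, no norm guarantees full cooperation.

**Proof:** Let strategic users refuse up to and including the first period $t_*$ in which the social strategy prescribes service in a positive fraction $m$ of matches. Nobody serves before $t_*$, so $t_*$ and $m$ do not depend on $\rho$. If there is no such period, put $t_*=\infty$, and the strategy is completely defined.

If $t_*<\infty$, the fraction served in period $t_*$ is $\rho m$, which reveals $\rho$. The label distribution of each type in period $t_*+1$ does not depend on $\rho$. Let $\mathcal G(\rho)$ be the game that starts from these distributions, with $\rho$ known and no samples. Given $\rho$ and the population strategy, all later distributions of records are deterministic. So an equilibrium of $\mathcal G(\rho)$ remains optimal when they are observed.

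By the continuity noted in Section II-C, the best-reply correspondence of $\mathcal G(\rho)$ on the compact convex set $\Delta(S)$ has a closed graph and nonempty convex values. It therefore has a fixed point, by the Kakutani–Fan–Glicksberg theorem [19]. The set of equilibria also has a closed graph in $\rho\in[0,1]$. A nonempty-valued correspondence with closed graph between compact metric spaces has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem [19].

After $t_*$, let users play the selected equilibrium if $\rho>\rho_c$, and never serve if $\rho\le\rho_c$. The latter is an equilibrium of $\mathcal G(\rho)$ by Proposition 5.

It remains to check a user who first serves in some period $t\le t_*$. Her observations so far are independent of $\rho$, so her posterior is $\pi$. Each of her later requests is served with probability at most $\rho$ if $\rho\le\rho_c$, and at most one otherwise. By (14), her later benefits are worth at most $\beta b\rho_c/(1-\beta)=c$. The proposed strategy saves $c$ and has a nonnegative continuation payoff, so the deviation is not profitable. ■

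For example, let $\rho=0$ with probability $1-p$, and let $\rho$ be uniform with probability $p$, where $0<p\le\rho_c$. Both theorems apply. A single binary norm guarantees full cooperation for every finite $M$, while no norm does so for $M=\infty$.

## IV. Optimal Norm Design

Theorem 1 asks users to consider almost universal obedience possible. We now find the weakest belief under which any norm can succeed. The grace label $V$ has two roles. It lets obedient users repay one favor over many periods. Through (R3), it also makes the decay rate of good labels increase with $\rho$, up to a small error, whatever the strategic users do for good requesters.

**Theorem 3.** Let $\beta\gamma>1$ and $M<\infty$. Some norm guarantees full cooperation if and only if

$$\bar\rho>\rho_c=\frac{1-\beta}{\beta\gamma}.\tag{15}$$

Moreover, for each $\rho_2\in(\rho_c,1)$, a single three-label expiring norm guarantees full cooperation for every finite $M$ and every prior with $\bar\rho>\rho_2$.

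**Proof:** Necessity follows from Proposition 5.

For sufficiency, fix $\rho_1\in(\rho_c,\rho_2)$. Since $\beta\gamma\rho_1>1-\beta$, we can choose $\alpha$ satisfying (2), and $\lambda\in(\alpha_*,1)$, such that

$$\frac{\alpha\beta b\rho_1}{1-\beta\lambda}>c.\tag{16}$$

Then choose $\xi>0$ satisfying (3) and $A\xi<\rho_2-\rho_1$. This gives

$$\mu_1:=\lambda+\xi\rho_1+A\xi^2<\mu_2:=\lambda+\xi\rho_2.$$

An equilibrium exists by Proposition 1. Suppose that there is a defective one, and fix $T>t_0$ and $h\in H_T$. We show that $R(h)$ is finite, which contradicts Proposition 4.

(1) *A late good requester indicates a high state.* Proposition 3 gives $w_t(\rho)\le g_t\le C\mu_1^t$ for all $\rho\le\rho_1$.

Now let $\rho>\rho_2$. Since $0<x_{t_0+1}<1$, inequality (7) gives $v_{t_0+2}>0$. It also gives $v_{t+1}\ge\mu_2(1-x_t)v_t$. The product $\prod_{t>t_0}(1-x_t)$ is positive, so $v_t/\mu_2^t$ is bounded away from zero for $t\ge t_0+2$. By (6), $g_{t+1}\ge\xi^2\rho v_t$, and every $g_t$ is positive. With (10), we conclude that

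$$L(\rho):=\inf_{t\ge T}\frac{w_t(\rho)}{\mu_2^t}>0.$$

Since $\pi((\rho_2,1))>0$, it follows that

$$\Pr\big(\rho\le\rho_1\mid I_t(h)\big)\le\frac{C\mu_1^t}{\mu_2^t\int_{(\rho_2,1)}L\,d\pi}\longrightarrow0.\tag{17}$$

(2) *Serving pays in all high states.* Choose $\eta>0$ with $\alpha\beta\gamma(1-\eta)>1$. If $\rho>1-\eta$, then $D_t\ge\alpha\beta b(1-\eta)>c$. If $\rho_1\le\rho\le1-\eta$, then (5) and $q_{t+1}\ge\rho$ give

$$D_t\ge\frac{\alpha\beta b\rho_1}{1-\beta\lambda}\Big(1-\sum_{j>t}x_j\Big).$$

By Proposition 3, the sum tends to zero uniformly on this range. By (16), there is therefore a $c'>c$ such that $D_t\ge c'$ for all $\rho\ge\rho_1$ and all large $t$.

Since $D_t\ge0$ in every state, (17) now gives $E[D_t\mid I_t(h)]>c$ for all large $t$. By Proposition 2, $R(h)$ is finite. ■

The number $\rho_c$ equals the trust threshold found in [1] for a good user under the harshest punishment. If the obedient fraction is known, Theorem 3 says that it must actually exceed $\rho_c$. If it is unknown and observations are limited, any positive probability of exceeding $\rho_c$ is enough.

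## V. Robustness

### A. Monitoring errors

Under (1), persistent errors would eventually destroy all good reputations. We repair this by public randomization, as Ellison [4] does for contagion strategies.

Suppose that each action is misreported independently with probability $\varepsilon\in(0,\frac12)$. We apply (1) to the reports with $\alpha=1$, so a provider becomes $G$ exactly when she is reported to have served a $G$ requester. After each period, with probability $r\in(0,1)$, a publicly observed amnesty resets all labels to $G$. Records show the true action and the new label before any amnesty. The initial fraction of good labels is arbitrary and known.

**Proposition 6.** Let $M<\infty$, $\bar\rho=1$ and $\Lambda:=(1-r)(1-2\varepsilon)\beta\gamma>1$. Following the social strategy is an equilibrium, and every equilibrium follows it at all reachable information sets. Hence, in every equilibrium and every state, the expected fraction of requests served converges to

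$$\frac{r}{r+\varepsilon-r\varepsilon}\ge1-\frac\varepsilon r.$$

**Proof:** An action now affects only the provider's next label. If all others follow the social strategy, serving a $G$ requester gains $(\Lambda-1)c>0$, and serving a $B$ requester loses $c$. So following is an equilibrium.

Consider any equilibrium. The reachability property holds conditional on the amnesty history. As in Proposition 1, $B$ requesters are refused at reachable information sets. Suppose that a $G$ requester is refused with positive probability at a reachable information set of some period $t_0$. Fix the amnesty history up to that point and extend it with no further amnesties. Every finite part of this extension has positive probability. Define $g_t$, $q_t$, $w_t$ and $R(h)$ conditional on it. For $t\ge t_0$ we have $g_{t+1}=(\varepsilon+(1-2\varepsilon)q_t)g_t$, and so

$$(1-\varepsilon)\rho g_t\le g_{t+1}\le(1-\varepsilon)\big[1-(1-2\varepsilon)(1-q_t)\big]g_t.\tag{18}$$

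Thus $g_t\le(1-\varepsilon)^{t-t_0}$, which replaces Proposition 3.

We modify the deviation in Proposition 2 as follows. If there is no amnesty and the true label in period $t+1$ is $G$, the fictitious label is $G$ with probability $\varepsilon/(1-\varepsilon)$ and $B$ otherwise. In all other cases, and from period $t+2$ on, the two labels agree. The deviation gains $c(\Lambda E[q_{t+1}\mid I]-1)$. So refusal at $I$ requires $E[q_{t+1}\mid I]\le1/\Lambda$, and Proposition 4 holds with $\Lambda$ in place of $\alpha\beta\gamma$.

By (18), inequality (12) holds with $1-\varepsilon$ in place of $\alpha$ and with $\zeta=1-(1-2\varepsilon)(1-1/\Lambda)<1$. Since $g_{t_0}>0$ for $\rho\in(0,1)$, the lower bound in (18) gives $y_t\ge C'((1-\varepsilon)\rho')^t$ for each $\rho'\in(0,1)$ and some $C'>0$. As in Theorem 1, every $R(h)$ has density zero, which is a contradiction.

When everyone follows the social strategy, the expected fraction served obeys $m_{t+1}=r+(1-r)(1-\varepsilon)m_t$. This has the stated limit. ■

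For a fixed $r<1-1/(\beta\gamma)$, the long-run loss in the worst equilibrium is thus $O(\varepsilon)$. The bound does not depend on $M$, on the prior or on the initial reputations.

### B. Finite populations

Now let there be $N$ users, each obedient independently with probability $\rho$. In each period, requesters are assigned by a uniformly random permutation without fixed points. Samples are uniform, and observations do not reveal identities. A *$\delta$-equilibrium* is a profile of mixed strategies, possibly asymmetric, from which no strategic user can gain more than $\delta$ by deviating.

**Proposition 7.** Fix $M<\infty$, a prior, and a norm that guarantees full cooperation in the continuum. For every horizon $T$ and every $\eta>0$, there are $N_0$ and $\delta>0$ with the following property. In every $\delta$-equilibrium with $N\ge N_0$ users, the expected fraction of unserved requests is at most $\eta$ in every state and every period $t\le T$.

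**Proof:** Suppose not. Then there are violating $\delta_N$-equilibria along a sequence with $N\to\infty$ and $\delta_N\to0$. Let $\nu_N\in\Delta(S)$ be the average of the users' mixed strategies. Passing to a subsequence, we may assume that $\nu_N\to\nu$.

Fix a horizon and a user $i$. Her play up to that horizon depends on the users she meets or samples, the users whom they met or sampled earlier, and so on. This list has a length $K$ that does not depend on $N$, and it is determined by the matchings and samples alone. With probability $1-O(K^2/N)$, its entries are distinct and different from $i$. By symmetry, it is then within total variation $O(K^2/N)$ of $K$ independent uniform draws from the population.

So, for any strategy of user $i$, the distribution of her history is within $O(K^2/N)$ of its distribution in the continuum with population strategy $\nu_N$. By discounting, her payoff from $s'$ is $U(s',\nu_N)+o(1)$, uniformly in $i$ and $s'$.

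Averaging the equilibrium inequalities over $i$ gives $U(\nu_N,\nu_N)\ge U(s',\nu_N)-o(1)$ for all $s'$. By continuity, $\nu$ is an equilibrium of the continuum, so all requests are served under $\nu$. The same approximation shows that the expected unserved fractions up to period $T$ tend to zero, uniformly in $\rho$. This is a contradiction. ■

The constants $N_0$ and $\delta$ depend on $M$ and on the prior, and this proof does not estimate them.

## VI. Conclusions

We have shown that limited observations let a designer remove every inefficient equilibrium of an exchange system with rational users. When $\beta b>c$ and $M$ is finite, this is possible exactly when users give positive probability to an obedient fraction above $(1-\beta)c/(\beta b)$. Three labels suffice, and two suffice if the prior allows obedient fractions arbitrarily close to one. With unlimited observations, every norm fails under priors satisfying (14).

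The guarantee relies on Bayesian inference from rare events, and on users having no channel of communication beyond their samples. Explicit bounds for finite populations, the effect of communication, and the boundary case $\beta b=c$ remain open.

## References

[1] J. Xu and M. van der Schaar, "Social norm design for information exchange systems with limited observations," arXiv preprint, January 2012.

[2] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, 59(1), 1992.

[3] M. Okuno-Fujiwara and A. Postlewaite, "Social norms and random matching games," *Games and Economic Behavior*, 9(1), 1995.

[4] G. Ellison, "Cooperation in the prisoner's dilemma with anonymous random matching," *Review of Economic Studies*, 61(3), 1994.

[5] S. Takahashi, "Community enforcement when players observe partners' past play," *Journal of Economic Theory*, 145(1), 2010.

[6] J. Deb, T. Sugaya, and A. Wolitzky, "The folk theorem in repeated games with anonymous random matching," *Econometrica*, 88(3), 2020.

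[7] D. Clark, D. Fudenberg, and A. Wolitzky, "Record-keeping and cooperation in large societies," *Review of Economic Studies*, 88(5), 2021.

[8] Y. Heller and E. Mohlin, "Observations on cooperation," *Review of Economic Studies*, 85(4), 2018.

[9] T. Sugaya and A. Wolitzky, "A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information," *American Economic Review*, 110(12), 2020.

[10] D. Kreps, P. Milgrom, J. Roberts, and R. Wilson, "Rational cooperation in the finitely repeated prisoners' dilemma," *Journal of Economic Theory*, 27(2), 1982.

[11] D. Fudenberg and D. K. Levine, "Reputation and equilibrium selection in games with a patient player," *Econometrica*, 57(4), 1989.

[12] S. R. Aiyagari and N. Wallace, "Government transaction policy, the medium of exchange, and welfare," *Journal of Economic Theory*, 74(1), 1997.

[13] Y. Li and R. Wright, "Government transaction policy, media of exchange, and prices," *Journal of Economic Theory*, 81(2), 1998.

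[14] L. Araujo and B. Guimaraes, "Coordination in the use of money," *Journal of Monetary Economics*, 64, 2014.

[15] J. Weinstein and M. Yildiz, "Robust predictions in infinite-horizon games—an unrefinable folk theorem," *Review of Economic Studies*, 80(1), 2013.

[16] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, 92(3), 2024.

[17] A. Koh, S. Sanguanmoo, and K. Uzui, "Informational puts," arXiv:2411.09191, 2024.

[18] M. A. Nowak and K. Sigmund, "Evolution of indirect reciprocity," *Nature*, 437, 2005.

[19] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006, Chapters 17 and 18.
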